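\documentclass[pre,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\bG}{{\bf G}}
\newcommand{\bM}{{\bf M}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Poisson to Ginibre Transition in Power Law Gaussian Ensembles of Complex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider complex Gaussian matrices indexed by the $N$ sites of a $d$-dimensional periodic lattice. The elements are independent, with variance profile $(1+|x|^2/b^2)^{-\alpha}$, and $N\to\infty$ at fixed $\alpha$ and $b$. For $d/2<\alpha<5d/8$ we prove that this ensemble has an Anderson transition. If $b$ is small, the local eigenvalue statistics are Poisson at every point of the complex plane and the eigenvectors are localized. If $b$ is large, the statistics inside a disc are those of the Ginibre ensemble and the inverse participation ratios are of order $1/N$. Sufficiently far outside the disc, the same matrix has a positive density of localized states with Poisson statistics. The results on the Poisson regime hold for every $\alpha>d/2$. The parameter region between the two regimes is not analyzed.
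\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a disordered non-Hermitian operator are expected to be locally independent when its eigenvectors are localized, and to be correlated as in the Ginibre ensemble \cite{gin} when they are extended. For a finite matrix one can pass between these limits by increasing the off-diagonal variances. The basic question is whether this crossover becomes a phase transition: can a lattice ensemble with size-independent, summable variances display both kinds of statistics in the infinite size limit?

Building on \cite{ps}, Ansari and Shukla \cite{as1} studied the crossover for Gaussian ensembles with many variance parameters, among them one whose variances decay as a power law. They regard a change of the variances as a diffusion in matrix space and look for a single time-like parameter governing the average spectral density. Their companion paper \cite{as2} reports numerical evidence that the crossover sharpens into a transition as the size grows. The power law case is of special interest. For Hermitian matrices with elements of size $|k-l|^{-\alpha}$, resonance counting predicts delocalization for all $\alpha<d$, however weak the hopping \cite{lev}. De Tomasi and Khaymovich \cite{dk} predicted that a complex random potential changes this, and produces a disorder-dependent transition within $d/2\le\alpha\le d$.

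The rigorous results known to us concern other regimes. The circular law holds for band matrices of diverging width and for doubly stochastic profiles with vanishing entries \cite{han1}. Ginibre statistics are known for several mean field models \cite{mo,other}. The closest work is that of Han \cite{han2}, who obtains Poisson, Ginibre and crossover statistics for periodic Gaussian block band matrices. There the Ginibre regime requires a block size growing with $N$.

Here we prove that the power law ensemble has both regimes at fixed parameters when $d/2<\alpha<5d/8$. The proof has four steps. (i) A resonance on the complex plane has codimension two, so the resolvent has moments of all orders $s<2$. The fractional moment method \cite{am} then reaches every $\alpha>d/2$. (ii) We show that conditioning on a localized eigenvalue does not affect the nearby ones. This is Mecke's characterization of the Poisson process \cite{mecke}, and it replaces the decomposition into independent boxes used in \cite{minami}. (iii) For large $b$ we follow a path in the ensemble space along which hoppings are switched on in order of increasing range. The regularized spectral density is controlled along characteristics, with errors summable over all length scales. Characteristics were used scale by scale for a Hermitian hierarchical model in \cite{vsw}. (iv) The last part of the path adds a small Ginibre matrix, which we treat by the scheme of Maltsev and Osman \cite{mo}. We do not use the diffusion equation for the eigenvalues given in \cite{as1}, whose derivation assumes unitary eigenvector matrices.

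The paper is organized as follows. Section II defines the ensemble and states the results. Section III contains steps (i) and (ii), section IV step (iii) and section V step (iv). Section VI lists open questions. Four technical derivations are given in the appendices.

\section{The ensemble and its two regimes}

Let $\T=(\Z/n\Z)^d$ and $N=n^d$, and let $|k-l|$ be the distance on $\T$. A {\it profile} is an even summable function $S:\Z^d\to(0,\infty)$ with $S(0)=1$. The matrix $H=(H_{kl})_{k,l\in\T}$ has ensemble density proportional to
\begin{equation}
\exp\Big[-\sum_{k,l}\frac{|H_{kl}|^2}{S_{kl}}\Big],\qquad S_{kl}=\sum_{x\equiv k-l}S(x).
\end{equation}
The total variance of each row is $\Sigma=\sum_xS(x)$. The {\it power law ensemble} has
\begin{equation}
S(x)=(1+|x|^2/b^2)^{-\alpha},\qquad \alpha>d/2,\quad b>0. \label{pe}
\end{equation}
Up to normalization and boundary conditions, the ensembles PE and EE of \cite{as1} are the one-dimensional profiles (\ref{pe}) with $\alpha=2$ and $S(x)={\rm e}^{-x^2/b^2}$.

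The profile and the point $z\in\mathbb C$ are fixed as $N\to\infty$. The local statistics at $z$ are described by the point process
\begin{equation}
\Xi_N=\sum_\lambda\delta_{\sqrt N(\lambda-z)},
\end{equation}
where $\lambda$ runs over the eigenvalues of $H$. We write $v_\lambda$ for the unit right eigenvector, and $D_N=z+D/\sqrt N$ for a fixed disc $D$.

\begin{theorem}[Poisson regime]
There is an absolute constant $c_0>0$ with the following property. Let $S$ be a profile and suppose that, for some $0<s<2$,
\begin{equation}
\sum_{x\ne0}S(x)^{s/2}\le c_0\,(2-s)\,(1+|z|^2)^{s/2}. \label{crit}
\end{equation}
Then there is $\rho(z)\in(0,\infty)$ such that $\E\,\Xi_N\to\rho(z)\,\dd^2\zeta$ vaguely and $\Xi_N$ converges in law to the Poisson process of intensity $\rho(z)$. For every disc $D$ and every $\epsilon>0$,
\begin{equation}
\lim_{L\to\infty}\limsup_{N\to\infty}\E\,\#\Big\{\lambda\in D_N:\ \min_k\sum_{|j-k|>L}|v_\lambda(j)|^2>\epsilon\Big\}=0. \label{loc}
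\end{equation}
\end{theorem}

\begin{theorem}[Ginibre regime]
For $d\ge1$ and $0<\delta<1$ there are constants $\Sigma_0,C$, depending only on $d,\delta$, with the following property. Let $S$ be given by eq.(\ref{pe}), with
\begin{equation}
d/2<\alpha<5d/8,\qquad\Sigma\ge\Sigma_0,\qquad|z|^2\le(1-\delta)\Sigma.
\end{equation}
Then there is $\rho=\rho(z)$ with $|\pi\Sigma\rho-1|\le C/\Sigma$ such that, for every $p$, the $p$-point correlation measure of $\Xi_N$ converges vaguely to the measure with density
\begin{equation}
\rho^p\det\Big[\exp\Big(\pi\rho\big(\zeta_i\bar\zeta_j-\tfrac12|\zeta_i|^2-\tfrac12|\zeta_j|^2\big)\Big)\Big]_{i,j=1}^p .
\end{equation}
In particular $\Xi_N$ converges in law to the Ginibre process of intensity $\rho$. For every disc $D$,
\begin{equation}
\E\sum_{\lambda\in D_N}\sum_j|v_\lambda(j)|^4=O(1/N). \label{ipr}
\end{equation}
\end{theorem}

Every unit vector has $\sum_j|v(j)|^4\ge1/N$, so the order in eq.(\ref{ipr}) is optimal.

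\begin{corollary}
Consider the power law ensemble, and fix $\delta\in(0,1)$.

(a) If $\alpha>d/2$ and $b$ is small enough, the statistics are Poisson at every $z$.

(b) If $d/2<\alpha<5d/8$ and $b$ is large enough, they are Ginibre for $|z|^2\le(1-\delta)\Sigma$ and Poisson for $|z|^2\ge C_{d,\alpha}\Sigma\log\Sigma$.

(c) For each $b>0$, they are Ginibre at $z=0$ if $\alpha>d/2$ is close enough to $d/2$.
\end{corollary}

\begin{proof}
For (a), take $d/\alpha<s<2$; the left side of eq.(\ref{crit}) is $O(b^{\alpha s})$. For (b), note that for $b\ge1$ we have $\Sigma\asymp b^d$ and $\sum_xS(x)^{s/2}\le C_{d,\alpha}\Sigma$, uniformly for $s$ near $2$. Apply Theorem 2, and Theorem 1 with $2-s=1/\log\Sigma$. For (c), note that $\Sigma\to\infty$ as $\alpha\downarrow d/2$.
\end{proof}

\section{Poisson regime}

In this section we assume eq.(\ref{crit}) and prove Theorem 1. For $\Lambda\subset\T$, let $H_\Lambda$ be the principal submatrix, $H_{k\Lambda}$ and $H_{\Lambda k}$ the restrictions of row and column $k$, and $G^\Lambda(w)=(H_\Lambda-w)^{-1}$. Throughout, $|w-z|\le1$.

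\subsection{Fractional moments}

\begin{lemma}
There is an even $\omega\in\ell^1(\Z^d)$, with $\omega(0)\ge1$, whose periodization $\omega_{kl}$ satisfies, for all $N,\Lambda,w$, all $j,l\in\Lambda$ and all $k\notin\Lambda$,
\[
\E|G^\Lambda_{lj}|^s\le\omega_{lj},\qquad
\E|(H_{k\Lambda}G^\Lambda)_j|^s,\ \ \E|(G^\Lambda H_{\Lambda k})_j|^s,\ \ \E|H_{jk}|^s\ \le\ \omega_{jk}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda^+=\Lambda\cup\{k\}$, $\xi_1=(H_{k\Lambda}G^\Lambda)_j$ and $\xi_2=H_{kk}-H_{k\Lambda}G^\Lambda H_{\Lambda k}$. Schur's formula gives
\[
G^{\Lambda^+}_{kk}=1/(\xi_2-w),\qquad G^{\Lambda^+}_{kj}=-\xi_1/(\xi_2-w).
\]
Given all rows other than $k$, the pair $(\xi_1,\xi_2)$ is circular Gaussian, with variances $\sigma_1^2=\sum_lS_{kl}|G^\Lambda_{lj}|^2$ and $\sigma_2^2\ge1$. With $g=\xi_2/\sigma_2$ we have $\E[|\xi_1|^s\,|\,g]\le\sigma_1^s(1+|g|^2)$. Splitting the integral at $|g-y|=\frac12(1+|y|^2)^{1/2}$ gives
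\[
\E\,(1+|g|^2)|g-y|^{-s}\le C_0(2-s)^{-1}(1+|y|^2)^{-s/2}
\]
for all $y\in\mathbb C$, with $C_0$ absolute. Take $y=w/\sigma_2$ and use $1+|z|^2\le3(1+|w|^2)$. Since $x\mapsto x^{s/2}$ is subadditive, we get
\[
\E|G^{\Lambda^+}_{kk}|^s\le\theta,\qquad\E|G^{\Lambda^+}_{kj}|^s\le\theta\sum_{l\in\Lambda}S_{kl}^{s/2}\,\E|G^\Lambda_{lj}|^s,\qquad
\theta=\frac{3C_0}{(2-s)(1+|z|^2)^{s/2}}.
\]
Let $\chi(x)=S(x)^{s/2}1_{x\ne0}$ and $c_0=1/(6C_0)$, so that $\theta\|\chi\|_1\le1/2$. By induction on $|\Lambda|$, the moment $\E|G^\Lambda_{lj}|^s$ is bounded by the periodization of the convolution series $\omega_0=\theta\sum_{m\ge0}(\theta\chi)^{*m}$. Also $\E|\xi_1|^s\le\E\sigma_1^s$, and $H^T$ has the same law as $H$. Hence $\omega=\omega_0+\chi*\omega_0+S^{s/2}$ has the stated properties.
\end{proof}

We put $\epsilon_L=\sum_{|x|>L}\omega(x)$. The lemma will be used together with the inequality
\begin{equation}
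\E\Big(\sum_i|X_iX_i'|\Big)^{s/2}\le\sum_i\big(\E|X_i|^s\,\E|X_i'|^s\big)^{1/2}, \label{cs}
\end{equation}
valid for arbitrary random variables.

\subsection{Average spectral density}

Fix $k\notin\Lambda$. Define vectors $\ell(w),r(w)$ on $\Lambda^+$ by $\ell_k=r_k=1$ and by $\ell=-H_{k\Lambda}G^\Lambda$, $r=-G^\Lambda H_{\Lambda k}$ on $\Lambda$. Set
\[
a_j=\ell_jr_j,\qquad h(w)=w-\sum_{j\in\Lambda}\ell_jH_{jk}.
\]
These quantities do not involve $H_{kk}$, and
\begin{equation}
\frac{\det(H_{\Lambda^+}-w)}{\det(H_\Lambda-w)}=H_{kk}-h(w),\qquad
h(w)-h(w')=(w-w')\sum_j\ell_j(w)r_j(w'). \label{h}
\end{equation}
Almost surely the eigenvalues of $H_{\Lambda^+}$ are simple and differ from those of $H_\Lambda$. They are then the solutions of $h(\lambda)=H_{kk}$, with left and right eigenvectors $\ell(\lambda)$ and $r(\lambda)$. The spectral projector has diagonal elements $a_j/\sum_ia_i$. Denote their moduli by $x_j=x_j(\lambda)$; they do not depend on the choice of $k$, and $\sum_jx_j\ge1$.

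Let $\mu\le1/\pi$ be the density of $H_{kk}$, and let $H^w$ be $H_{\Lambda^+}$ with $H_{kk}$ replaced by $h(w)$. As $h'=\sum_ja_j$, the change of variables $H_{kk}=h(w)$ gives
\begin{equation}
\E\sum_\lambda\Phi(\lambda,H_{\Lambda^+})=\int\E\Big[\mu(h)\,\Big|\sum_ja_j\Big|^2\Phi(w,H^w)\Big]\dd^2w. \label{area}
\end{equation}
It follows that the measure $\E\sum_\lambda x_jx_k1_{x_j\le x_k}\delta_\lambda$ has density
\[
\E\big[\mu(h)|a_j|1_{|a_j|\le1}\big]\le\pi^{-1}\E|a_j|^{s/2}\le\omega_{jk}/\pi.
\]
Exchanging $j$ and $k$ and adding, we obtain, for every principal submatrix and on $|w-z|\le1$,
\begin{equation}
\E\sum_\lambda x_jx_k\,\delta_\lambda\le\omega_{jk}\,\dd^2w,\qquad
\E\sum_\lambda\delta_\lambda\le N\|\omega\|_1\,\dd^2w. \label{weg}
\end{equation}
The second bound follows from the first by summation over $j,k$.

\subsection{Local fluctuations}

Now take $k=0$, $\Lambda=\T\setminus\{0\}$ and $w=z+\zeta/\sqrt N$. Share each eigenvalue among the sites with weights $x_k^2/\sum_jx_j^2$. For $\psi\in C_c(\mathbb C)$ and $0\le\phi\in C_c^\infty(\mathbb C)$, translation invariance and eq.(\ref{area}) give
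\begin{equation}
\E\int\psi(\zeta)\,{\rm e}^{\phi(\zeta)-\Xi_N(\phi)}\,\Xi_N(\dd\zeta)=\int\psi(\zeta)\,\E\big[W{\rm e}^{-\Xi^w(\phi)}\big]\dd^2\zeta,\qquad
W=\mu(h)\frac{|\sum_ja_j|^2}{\sum_j|a_j|^2}. \label{palm}
\end{equation}
Here $\Xi^w$ is the rescaled spectrum of $H^w$ with the eigenvalue $w$ removed. In steps (i)--(iii) we regard $\zeta$ as an independent uniform point of a fixed disc.

{\it (i) $W$ is uniformly integrable.} By the Cauchy--Schwarz inequality,
\[
W\le(2L+1)^d+2W',\qquad W'=\mu(h)\Big(\sum_{|j|>L}|a_j|\Big)^2\Big/\sum_j|a_j|^2.
\]
By eq.(\ref{area}), $N\,\E[W'|\zeta]$ is the density of eigenvalues counted with the weight
\[
\sum_k\frac{x_k^2}{\sum_ix_i^2}\sum_{|j-k|>L,\ |j'-k|>L}x_jx_{j'}\ \le\ \sum_{|j-j'|>L'}x_jx_{j'}+(2L'+1)^d\sum_{|j-k|>L}x_jx_k .
\]
Here $L'$ is arbitrary, and for $|j-j'|\le L'$ we used $x_{j'}x_k\le\sum_ix_i^2$. Eq.(\ref{weg}) gives $\E W'\le\epsilon_{L'}+(2L'+1)^d\epsilon_L$. This is small uniformly in $N$ if $L'$, and then $L$, is taken large.

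{\it (ii) $W$ is almost local.} Let $\Lambda_L=\{0<|j|\le L\}$. Define $\ell^L,r^L,W_L$ as above, but with $\Lambda_L$ in place of $\Lambda$ and $z$ in place of $w$. For $j\in\Lambda_L$, the resolvent identity gives
\[
\ell_j(w)-\ell_j(z)=(w-z)\sum_{i\in\Lambda}\ell_i(w)G^\Lambda_{ij}(z),\qquad
\ell_j(z)-\ell^L_j=-\sum_{|i|>L}\ell_i(z)\big(H_{i\Lambda_L}G^{\Lambda_L}(z)\big)_j .
\]
By eq.(\ref{cs}), these have moments of order $s/2$ at most $\|\omega\|_1|w-z|^{s/2}$ and $(\|\omega\|_1\epsilon_L)^{1/2}$. The same holds for $r_j$. The parts $|j|>L'$ of the series $\sum_j|a_j|$ and $\sum_j|\ell_jH_{j0}|$ have such moments at most $\epsilon_{L'}$, for $\Lambda$ and for $\Lambda_L$. Hence $h$ and $\sum_j|a_j|$ are tight, and $W-W_L\to0$ in probability as $N\to\infty$ and then $L\to\infty$. With (i), for each $\epsilon>0$ we can choose $M$ and $L$ such that
\begin{equation}
\limsup_{N\to\infty}\E|W-\min(W_L,M)|\le\epsilon. \label{wl}
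\end{equation}

The number $\E\min(W_L,M)$ does not involve $\zeta$, and it converges as $N\to\infty$ because each $S_{kl}$ does. Therefore $\E[W|\zeta]$ converges in $L^1_{\rm loc}$ to a finite constant $\rho$. Reversing the sign of $H_{0\Lambda}$ reverses that of $\sum_{j\ne0}a_j$, so $|\sum_ja_j|\ge1$ with probability at least $1/2$. Together with tightness, this gives $\rho>0$.

{\it (iii) The other eigenvalues do not feel finitely many sites.} We use the following fact, proved in {\it appendix A}.

\begin{lemma}
Let $U_N$ be random rational functions. Suppose that, for every disc $D$, the number of poles in $D$ is tight and $\int_D\log(1+|U_N-1|)\to0$ in probability. Then for $\phi\in C_c^\infty$, the sum of $\phi$ over the zeros minus its sum over the poles tends to $0$ in probability.
\end{lemma}

Write $w'=z+\zeta'/\sqrt N$, and let $\Xi^\Lambda$ be the rescaled spectrum of $H_\Lambda$. For any $\Lambda$ and $k\notin\Lambda$, consider
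\[
U_N(\zeta')=\frac{H_{kk}-h(w')}{H_{kk}-h(z)}.
\]
The denominator has modulus less than $\epsilon$ with probability at most $\epsilon^2$. Eqs.(\ref{cs}, \ref{h}) give $\E|h(w')-h(z)|^{s/2}\le\|\omega\|_1|w'-z|^{s/2}$, and eq.(\ref{weg}) controls the poles. By Lemma 2, $\Xi^{\Lambda^+}(\phi)-\Xi^\Lambda(\phi)\to0$ in probability.

For $\Lambda=\T\setminus\{0\}$ consider also
\[
U_N(\zeta')=\frac{h(w)-h(w')}{(w-w')h'(w)}=1+\frac1{h'(w)}\sum_j\ell_j(w)\big(r_j(w')-r_j(w)\big).
\]
Its zeros minus its poles are $\Xi^w-\Xi^\Lambda$. By the estimates in (ii), the last sum has a bounded moment of order $s/2$ and tends to $0$ in probability, uniformly for bounded $\zeta'$. So Lemma 2 applies on the event $|h'(w)|\ge\epsilon$, while $W\le\epsilon^2$ on its complement.

{\it (iv) Factorization.} By (i) and (iii), we may replace $\Xi^w$ in eq.(\ref{palm}) by $\Xi^{\{|j|>L\}}$, with an error $o(1)$ for fixed $L$. This process is independent of $W_L$, and by (iii) its Laplace functional differs from that of $\Xi_N$ by $o(1)$. Eq.(\ref{wl}) thus shows that eq.(\ref{palm}) equals
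\[
\rho\int\psi\;\cdot\;\E\,{\rm e}^{-\Xi_N(\phi)}+o(1).
\]
The case $\phi=0$ gives the limit of $\E\,\Xi_N$. Next replace $\phi$ by $u\phi$ and take $\psi=\phi\,{\rm e}^{-u\phi}$. Then
\[
-\partial_u\E\,{\rm e}^{-u\Xi_N(\phi)}=\rho\int\phi\,{\rm e}^{-u\phi}\;\cdot\;\E\,{\rm e}^{-u\Xi_N(\phi)}+o(1),
\]
and the error is bounded uniformly in $u\in[0,1]$ by eq.(\ref{weg}). Integration in $u$ gives $\E\,{\rm e}^{-\Xi_N(\phi)}\to\exp[-\rho\int(1-{\rm e}^{-\phi})]$, which is the Poisson law.

Finally, since $\|r\|\ge1$, the expectation in eq.(\ref{loc}) is at most $\int_D\E[W1_{\mathcal B}]\,\dd^2\zeta$, where $\mathcal B=\{\sum_{|j|>L}|r_j|^2>\epsilon\}$. By Lemma 1, $\mathcal B$ has probability at most $\epsilon^{-s/2}\epsilon_L$. Together with (i) this proves eq.(\ref{loc}) and completes the proof of Theorem 1.

\section{Evolution of the spectral density over length scales}

We now assume the hypotheses of Theorem 2. We divide $H$ and $z$ by $\sqrt\Sigma$, so that $|z|^2\le1-\delta$, and put $\sigma=2\alpha/d-1\in(0,1/4)$.

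\subsection{A path in the ensemble space}

\begin{lemma}
Let $\Sigma\ge2^{d+1}$. There are a number $t\asymp N^{-\sigma}$ and a piecewise continuous family $K(Y)$ of translation invariant, positive semidefinite, stochastic matrices such that
\begin{equation}
\frac{S_{kl}}\Sigma=\int_0^{1-t}K_{kl}(Y)\,\dd Y+\frac tN. \label{path}
\end{equation}
With $\kappa=K_{00}$ we have, for large $N$ and some $\nu>5$,
\begin{equation}
\int_0^{1-t}\frac{\kappa\,\dd Y}{(1-Y)^4}\le\frac{C_d}\Sigma,\qquad\int_0^{1-t}\frac{\kappa\,\dd Y}{(1-Y)^\nu}=O(1). \label{kap}
\end{equation}
On each fixed interval $[0,Y_1]\subset[0,1)$ and for large $N$, $K(Y)$ is the periodization of a probability on $\Z^d$ that does not depend on $N$.
\end{lemma}

\begin{proof}
We have $S(x)=\int{\rm e}^{-a|x|^2}\gamma(\dd a)$, where under $\gamma$ the variable $b^2a$ has the Gamma law of shape $\alpha$. Let $\vartheta(a)=\sum_x{\rm e}^{-a|x|^2}$, and let $K^a$ be the periodization of ${\rm e}^{-a|x|^2}/\vartheta(a)$. It is stochastic and positive semidefinite, and
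\[
\frac{S_{kl}}\Sigma=\int K^a_{kl}\,\dd u(a),\qquad u(a)=\frac1\Sigma\int_0^a\vartheta\,\dd\gamma.
\]
Poisson summation and comparison with an integral give $(\pi/a)^{d/2}\le\vartheta(a)\le(1+\sqrt{\pi/a})^d$. The upper bound implies $\int(\pi/a)^{d/2}\dd\gamma\ge2^{-d-1}\Sigma$. After normalization, $(\pi/a)^{d/2}\gamma$ makes $b^2a$ a Gamma variable of shape $\beta=\alpha-d/2$. Hence
\[
u(a)\ge c_d\min(1,b^2a)^\beta.
\]
Moreover $u_N:=u(n^{-2})\asymp N^{-\sigma}$.

For $a\ge n^{-2}$ put $K(1-u(a))=K^a$. Here $\kappa=\vartheta(an^2)/\vartheta(a)\le\vartheta(1)/\vartheta(a)$. For $\nu<\alpha/\beta$, this range contributes to $\int\kappa(1-Y)^{-\nu}\dd Y$ at most
\[
\frac{\vartheta(1)}\Sigma\int u^{-\nu}\dd\gamma\le\frac{C_{d,\nu}}\Sigma\Big(1+\frac{\Gamma(\alpha-\nu\beta)}{\Gamma(\alpha)}\Big).
\]
The assumption $\alpha<5d/8$ gives $\alpha/\beta>5$ and $\alpha-4\beta>d/8$.

For $a\le n^{-2}$, Poisson summation gives $3^{-d}/N\le K^a_{kl}\le3^d/N$. Put $t=3^{-d}u_N/2$ and define $K'$ by
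\[
\int_0^{n^{-2}}K^a_{kl}\,\dd u(a)=(u_N-t)K'_{kl}+t/N.
\]
Then $K'$ is stochastic with entries $O(1/N)$. It is positive semidefinite, because only the zero Fourier mode has been reduced. Put $K(Y)=K'$ for $1-u_N<Y\le1-t$. This range contributes $O(t^{1-\nu}/N)$, which tends to zero for $\nu<1+1/\sigma=\alpha/\beta$.
\end{proof}

Let $X_Y$ have independent circular Gaussian elements with variances $\int_0^YK_{kl}$. By eq.(\ref{path}), $H$ has the law of $X_{1-t}+\sqrt\tau\,\mathcal G$. Here $\tau=t/N$, and $\mathcal G$ is an independent Ginibre matrix with elements of variance one.

\subsection{The evolution equation}

For a square matrix $B$ and $\eta>0$, write $B_w=B-w$, $P=(B_wB_w^*+\eta^2)^{-1}$ and $\tilde P=(B_w^*B_w+\eta^2)^{-1}$. Put
\begin{equation}
\bM=\begin{pmatrix}\eta&B_w\\-B_w^*&\eta\end{pmatrix},\qquad
\bG=\bM^{-1}=\begin{pmatrix}\eta P&-PB_w\\B_w^*P&\eta\tilde P\end{pmatrix},\qquad
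F^B(w,\eta)=\log\det\bM.
\end{equation}
We have $\|\bG\|\le1/\eta$ and $\sum_j|\bG_{ij}|^2=\sum_j|\bG_{ji}|^2=\bG_{ii}/\eta$. Let $\nabla^j$ denote the derivatives of order $j$ in $(w,\bar w,\eta)$. Each component of $\nabla^jF^B$, $j\ge1$, is a sum of traces of products of $j$ factors $\bG$ and of fixed contractions.

Changing one row of $B$ changes $\bG$ by a matrix of rank at most $2$ and norm at most $2/\eta$. The same is true for compression of $B$ to a hyperplane, with the new $\bG$ extended by zero. Either operation therefore changes such a trace by at most
\begin{equation}
4j\,\eta^{-j}. \label{rank}
\end{equation}

For $B=X_Y$ define
\[
f(Y,w,\eta)=N^{-1}\E F^B,\qquad g_k=\eta P_{kk},\qquad\tilde g_k=\eta\tilde P_{kk}.
\]
The regularized average spectral density is $f_{w\bar w}/\pi$. By translation invariance, $\E g_k=\E\tilde g_k=f_\eta/2=:m$.

An increase of $Y$ acts in matrix space as the diffusion $\mathcal L=\sum_{k,l}K_{kl}\partial_{kl}\bar\partial_{kl}$, where $\partial_{kl}$ is the complex derivative in the element $(k,l)$. Since $\partial_{kl}\bar\partial_{kl}F^B=g_k\tilde g_l$,
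\begin{equation}
\partial_Yf=m^2+\mathcal E,\qquad\mathcal E=\frac1N\sum_{k,l}K_{kl}\,{\rm Cov}(g_k,\tilde g_l). \label{hj}
\end{equation}
The Fourier coefficients of $K$ satisfy $0\le\hat K(q)\le1$ and $\sum_q\hat K(q)=N\kappa$. With the covariance taken bilinear,
\[
\mathcal E=\frac1{N^2}\sum_q\hat K(q)\,{\rm Cov}\Big(\sum_k{\rm e}^{iqk}g_k,\ \sum_l{\rm e}^{-iql}\tilde g_l\Big).
\]
The rows of $X_Y$ are independent. By eq.(\ref{rank}) and the Efron--Stein inequality \cite{blm}, a derivative of order $j$ of either Fourier sum has variance at most $C_jN\eta^{-2j-2}$. Consequently
\begin{equation}
|\nabla^j\mathcal E|\le C_j\,\kappa\,\eta^{-2-j},\qquad
{\rm Var}\,(Kg)_k,\ \ {\rm Var}\,(K\tilde g)_k\le C\kappa\,\eta^{-2}. \label{err}
\end{equation}
The variance bounds follow in the same way, with $\hat K^2\le\hat K$ in place of $\hat K$.

\subsection{Solution along characteristics}

\begin{proposition}
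If $\Sigma\ge\Sigma_0(d,\delta)$, then for large $N$ there is $\eta_*\asymp t$ such that, at $(Y,w,\eta)=(1-t,z,\eta_*)$,
\begin{equation}
f_\eta=2\eta_*/t,\qquad|\nabla^2f|=O(1),\qquad\E\,\tilde g_k^2=O(1).
\end{equation}
The value of $f_{w\bar w}$ at this point converges to a limit $\varrho$ with $|\varrho-1|\le C_{d,\delta}/\Sigma$.
\end{proposition}

\begin{proof}
Keep $w=z$ and solve $\dot\eta=-m(Y,z,\eta)$ with $\eta(0)=\eta_0$. Along this curve, eq.(\ref{hj}) gives
\begin{equation}
\dot m=\tfrac12\mathcal E_\eta,\qquad\dot f_{ac}=\tfrac12f_{a\eta}f_{c\eta}+\mathcal E_{ac},\qquad a,c\in\{w,\bar w,\eta\}. \label{char}
\end{equation}
Initially $f=\log(|w|^2+\eta^2)$. Let $m_*=\sqrt{1-|z|^2}$. We stop the curve at the time $Y_*$ at which $\eta/(1-Y)$ leaves $(m_*/2,2m_*)$, or at $Y_*=1-t$ if it has not done so. By eqs.(\ref{kap}, \ref{err}),
\begin{equation}
\int_0^{Y_*}\big(|\mathcal E_\eta|+|\nabla^2\mathcal E|\big)\dd Y\le C/\Sigma, \label{small}
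\end{equation}
where constants $C$ depend only on $d,\delta$.

{\it Choice of $\eta_0$.} Let $\eta_0$ range over $I=\{|\eta_0-m_*|\le C'/\Sigma\}$. The quantity $\eta-(1-Y)m$ has initial value $\eta_0(\eta_0^2-m_*^2)/(|z|^2+\eta_0^2)$ and derivative $-(1-Y)\dot m$. If $C'$ is large enough, eq.(\ref{small}) shows that its value at $Y_*$ has opposite signs at the two ends of $I$.

For $\Sigma_0$ large, $|m-m_*|\le m_*/10$ along all these curves. Since
\[
\frac{\dd}{\dd Y}\frac\eta{1-Y}=\frac1{1-Y}\Big(\frac\eta{1-Y}-m\Big),
\]
every exit is transversal, and $Y_*$ is continuous in $\eta_0$. Hence some $\eta_0\in I$ has $\eta=(1-Y)m$ at $Y_*$. This is impossible at an exit, so $Y_*=1-t$. We take $\eta_*=\eta(1-t)$.

{\it Second derivatives.} For $\mathcal E=0$ and $\eta_0=m_*$, the solution of eq.(\ref{char}) is
\[
f_{ac}(Y)=f_{ac}(0)+\frac{Yf_{a\eta}(0)f_{c\eta}(0)}{2-Yf_{\eta\eta}(0)}.
\]
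Here $f_{\eta\eta}(0)=2-4m_*^2$, $f_{w\bar w}(0)=m_*^2$ and $f_{w\eta}(0)=-2\bar zm_*$. The denominator is at least $2\delta$ on $[0,1]$, and $f_{w\bar w}(1)=m_*^2+|z|^2=1$. By Gronwall's inequality and eq.(\ref{small}), the true solution for any $\eta_0\in I$ stays within $C/\Sigma$ of this one up to $Y_*$. The convergence of $f_{w\bar w}$ as $N\to\infty$ is shown in {\it appendix B}.

{\it Second moments.} Let $J=(2N)^{-1}\sum_i\E\bG_{ii}^2$. Direct differentiation gives
\[
(\mathcal L-m\partial_\eta)\bG=-\bG\,{\rm diag}(K\tilde g-m,\ Kg-m)\,\bG,\qquad
\sum_{k,l}K_{kl}|\partial_{kl}\bG_{ii}|^2\le\kappa\,\bG_{ii}^2/\eta^2,
\]
where we used $K_{kl}\le\kappa$. Now use $\bG_{ii}\le1/\eta$, $\sum_i|\bG_{ij}\bG_{ji}|\le\bG_{jj}/\eta$ and eq.(\ref{err}). Along the characteristic,
\[
\dot J\le C\sqrt\kappa\,\eta^{-3}\sqrt J+2\kappa\,\eta^{-2}J.
\]
The integral of $\sqrt\kappa\,(1-Y)^{-3}$ is $O(1)$, by the Cauchy--Schwarz inequality and the second bound in eq.(\ref{kap}). Hence $J=O(1)$.
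\end{proof}

\section{Ginibre regime}

It remains to treat the last term in eq.(\ref{path}). The scheme of the following proof is that of \cite{mo}. We give the details because Proposition 1 provides information at only one point $(z,\eta)$.

\begin{proposition}
Let $t\asymp N^{-\sigma}$ with $0<\sigma<1/4$, let $\tau=t/N$, and let $A$ be a sequence of deterministic $N\times N$ matrices. Suppose that at a point $(z,\eta)$ with $\eta\asymp t$,
\begin{equation}
F^A_\eta=2\eta/\tau,\qquad|\nabla^2F^A|=O(N),\qquad F^A_{w\bar w}/N\to\varrho>0. \label{hyp}
\end{equation}
Put $w_j=z+\zeta_j/\sqrt{N\varrho}$. The correlation functions $R_p$ of $A+\sqrt\tau\,\mathcal G$ satisfy, uniformly for bounded $\zeta_j$,
\begin{equation}
(N\varrho)^{-p}R_p(w_1,\dots,w_p)\to\pi^{-p}\det\big[{\rm e}^{\zeta_i\bar\zeta_j-|\zeta_i|^2/2-|\zeta_j|^2/2}\big]. \label{rp}
\end{equation}
For this matrix, the left side of eq.(\ref{ipr}) is $O\big(\tau^2\sum_j\tilde P_{jj}^2\big)$, with $\tilde P$ formed from $A$ at $(z,\eta)$.
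\end{proposition}

\subsection{An exact formula}

For an $M\times M$ matrix $B$ and a unit vector $v$, let $B^v$ be the compression of $B$ to $v^\perp$. With $\dd v$ the uniform probability on the unit sphere of $\mathbb C^M$, define
\begin{equation}
\mathcal K(B,w)=\frac1{\pi\tau^M(M-1)!}\int{\rm e}^{-\|B_wv\|^2/\tau}\dd v,\qquad
\mathcal D(B)=\E\prod_{j=1}^p|\det(B+\sqrt\tau\,\mathcal G-w_j)|^2. \label{kd}
\end{equation}
Let $\nu_{B,w}$ be the probability measure proportional to the integrand of $\mathcal K$.

The partial Schur decomposition writes a matrix in an orthonormal basis that starts with an eigenvector $v$, of eigenvalue $w$. Its Jacobian is proportional to $|\det(H'-w)|^2$, where $H'$ is the compression to $v^\perp$ \cite{mo}. For $B+\sqrt\tau\,\mathcal G$, integration over the first row gives
\begin{equation}
\E\sum_\lambda\Phi(\lambda,v_\lambda,\text{other eigenvalues})
=\int\mathcal K(B,w)\,\E\big[|\det(H'-w)|^2\,\Phi(w,v,{\rm spec}\,H')\big]\dd^2w. \label{schur}
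\end{equation}
Here $\Phi$ does not depend on the phase of $v$, the vector $v$ has law $\nu_{B,w}$, and $H'=B^v+\sqrt\tau\,\mathcal G$ has size $M-1$.

Let $A_0=A$ and $A_j=A_{j-1}^{v_j}$, where $v_j$ has conditional law $\nu_{A_{j-1},w_j}$. Iteration of eq.(\ref{schur}) yields
\begin{equation}
R_p=\prod_{i<j}|w_i-w_j|^2\ \E\Big[\mathcal D(A_p)\prod_{j=1}^p\mathcal K(A_{j-1},w_j)\Big]. \label{exact}
\end{equation}

\subsection{Large $N$ limit}

Let $B$ be any compression of $A$ of codimension at most $p$, and let $|w-z|=O(N^{-1/2})$. Note that $N^{-1/2}=o(t^2)$. A shift of $(w,\eta)$ by $o(t)$ changes $\tilde P$, as a quadratic form, by a factor $1+o(1)$. So eqs.(\ref{rank}, \ref{hyp}) give $\|\bG\|_{\rm HS}^2=O(N/t)$, and therefore $|\nabla^3F^B|=O(N/t^2)$. Uniformly in $B$ and $w$, it follows that
\begin{equation}
\nabla^2F^B(w,\eta)=\nabla^2F^A(z,\eta)+o(N),\qquad F^B_\eta(w,\eta)=2\eta/\tau+O(\sqrt N). \label{stab}
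\end{equation}

Three uniform estimates follow from eq.(\ref{stab}). The first two, derived in {\it appendix C}, are
\begin{align}
\mathcal K(B,w)&=(1+o(1))\,\frac\eta{\pi\sqrt{\pi\tau}}\,{\rm e}^{\eta^2/\tau-F^B(w,\eta)}, \label{as1}\\
{\rm e}^{F^{B^v}(w',\eta)-F^B(w',\eta)}&=(1+o(1))\,\frac{t\varrho}{2\eta^2}. \label{as2}
\end{align}
In eq.(\ref{as2}), $|w'-z|=O(N^{-1/2})$ and the error tends to zero in $L^q(\nu_{B,w})$ for every finite $q$. The third, derived in {\it appendix D}, is
\begin{equation}
\prod_{i<j}|\zeta_i-\zeta_j|^2\,\mathcal D(B)=\Big(\frac{2\eta^2}\tau\Big)^{p(p-1)/2}
\prod_{j=1}^p\Big[2\eta\sqrt{\frac\pi\tau}\,{\rm e}^{F^B(w_j,\eta)-\eta^2/\tau}\Big]\,\big(\mathcal R+o(1)\big), \label{as3}
\end{equation}
where $\mathcal R$ is the determinant in eq.(\ref{rp}).

Substitute eqs.(\ref{as1}, \ref{as3}) in eq.(\ref{exact}). The exponentials combine into $\prod_j\exp[F^{A_p}(w_j,\eta)-F^{A_{j-1}}(w_j,\eta)]$, which is a product of $p(p+1)/2$ factors of the form (\ref{as2}). By H\"older's inequality,
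\[
R_p=(N\varrho)^{-p(p-1)/2}\pi^{-p}\Big(\frac{2\eta^2}\tau\cdot\frac{t\varrho}{2\eta^2}\Big)^{p(p+1)/2}\big(\mathcal R+o(1)\big).
\]
Since $t/\tau=N$, this is eq.(\ref{rp}).

For the eigenvectors, take $\Phi=1_{w\in D_N}\sum_j|v(j)|^4$ in eq.(\ref{schur}). The estimates with $p=1$ show that $\mathcal K(A,w)\mathcal D(A^v)$ is $O(N)$ in $L^2(\nu_{A,w})$. Eq.(\ref{quad}) shows that $|v(j)|^4$ is $O(\tau^2\tilde P_{jj}^2)$ in the same norm. As $D_N$ has area $O(1/N)$, Proposition 2 follows.

\subsection{Proof of Theorem 2}

Take $A=X_{1-t}$, and fix $\epsilon>0$ with $N^{-1/2+2\epsilon}=o(t^2)$. By eq.(\ref{rank}) and the bounded differences inequality \cite{blm}, at $(z,\eta_*)$ we have
\[
|\nabla^jF^A-N\nabla^jf|\le N^{1/2+\epsilon}t^{-j},\qquad j=1,2,
\]
outside an event of probability $O(\exp(-cN^{2\epsilon}))$. That event contributes $o(1)$ to the correlation measures and $o(1/N)$ to eq.(\ref{ipr}), since there are only $N$ eigenvalues.

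On its complement, $|\nabla^3F^A|=O(N/t^2)$ on the interval $|\eta-\eta_*|\le N^{-1/2+2\epsilon}$, as in section V B. So on this interval $\nabla^2F^A=N\nabla^2f(1-t,z,\eta_*)+o(N)$. The function $F^A_\eta-2\eta/\tau$ has slope $-(2+o(1))N/t$ there, and its value at $\eta_*$ is $O(N^{1/2+\epsilon}/t)$. Hence it has a zero $\eta$ in the interval. By Proposition 1, eq.(\ref{hyp}) holds at $(z,\eta)$, uniformly in $A$.

Proposition 2 now gives the Ginibre correlation functions with intensity $\varrho/\pi$. In the original units this is $\rho=\varrho/(\pi\Sigma)$. The limiting correlation functions are bounded by $\rho^p$ and so determine the process, which gives convergence in law. Finally $\tilde P(z,\eta)\le2\tilde P(z,\eta_*)$, and
\[
\tau^2\sum_j\E\tilde P_{jj}(z,\eta_*)^2=(\tau/\eta_*)^2N\,\E\tilde g_0^2=O(1/N).
\]
This proves eq.(\ref{ipr}).

\section{Conclusion}

For $d/2<\alpha<5d/8$, the power law ensemble has a Poisson phase and a Ginibre phase in the infinite size limit, in every dimension including $d=1$. For large $b$ both occur in the spectrum of one matrix. The sufficient conditions for the two phases each involve a single functional of the variances, $\sum_{x\ne0}S(x)^{s/2}$ and $\sum_xS(x)$ respectively. For small $b$, parts (a) and (c) of Corollary 1 show that the statistics at the origin change from Ginibre to Poisson between two exponents strictly inside $(d/2,d)$, as predicted in \cite{dk}.

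Several questions remain open. We have not shown that the critical value of $b$ or the mobility edge is unique, nor found the statistics there. The restriction $\alpha<5d/8$ comes from the rank bound (\ref{rank}) and the crude bound on third derivatives. We expect the Ginibre phase to exist for all $\alpha<d$. For the one-dimensional ensembles PE and EE of \cite{as1}, with periodic boundary conditions, Theorem 1 covers small $b$ or large $|z|$. We expect Poisson statistics there for every fixed $b$, but have not proved it.

\appendix

\section{Proof of Lemma 2}

It suffices to treat a deterministic sequence with a bounded number of poles in an open disc $D\supset{\rm supp}\,\phi$. Let $q_N$ be the monic polynomial whose zeros are these poles. The functions $\log|q_N|$ are precompact in $L^1(D)$.

The functions $\log|q_NU_N|$ are subharmonic in $D$ and their positive parts are bounded in $L^1(D)$. They are therefore locally uniformly bounded above. No subsequence tends to $-\infty$, since $U_N\to1$ in measure. Such a sequence of subharmonic functions is precompact in $L^1_{\rm loc}(D)$ (\cite{hor}, Theorem 4.1.9).

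Thus $\log|U_N|$ is precompact in $L^1_{\rm loc}(D)$. It tends to zero in measure, and hence in $L^1_{\rm loc}(D)$. The quantity in the lemma equals $(2\pi)^{-1}\int\Delta\phi\,\log|U_N|$, so it tends to zero.

\section{Existence of the limiting density}

Fix $Y\le Y_1<1$. By Wick's formula, $N^{-1}\E\,\Tr[(X_Y-w)^*(X_Y-w)]^j$ is a combination of at most $4^jj!$ sums over connected rooted graphs, with the variances as edge weights. These weights, and their row sums, are at most $1$. Summing along a spanning tree shows that each graph sum is at most $1$, and that it converges as $N\to\infty$ by dominated convergence.

The limiting moments are at most $C^jj!$ and determine a distribution, so $f$ converges pointwise. Its derivatives in $(w,\eta)$ are locally bounded and, by eq.(\ref{hj}), locally Lipschitz in $Y$, uniformly in $N$. So they converge locally uniformly on $\{Y<1,\ \eta>0\}$.

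The characteristic chosen in Proposition 1 satisfies $|\eta/(1-Y)-m_*|\le m_*/10$, because $\eta(Y)=t\,m(1-t)+\int_Y^{1-t}m$. Any subsequential limit is a characteristic of the limiting equation on $[0,1)$ with the same bound. Suppose there are two such limits. The characteristics lying between them start in $I$ and obey the same bound. The estimate on second derivatives, passed to the limit on compact time intervals, gives $|m_\eta|\le C$ in the region between them. By Gronwall's inequality their distance cannot tend to zero as $Y\to1$ unless they coincide. As both tend to zero, the limit is unique.

Hence $f_{w\bar w}$ on the chosen characteristic converges at each time $Y_1<1$. By eqs.(\ref{kap}, \ref{err}, \ref{char}), its variation on $[Y_1,1-t]$ is $O(1-Y_1)$, uniformly in $N$. So its final value converges too.

\section{Derivation of eqs.(\ref{as1}) and (\ref{as2})}

Let $\xi$ be a circular Gaussian vector with covariance $\Gamma=\tau\tilde P$, formed from $B$ at $(w,\eta)$. Let $\mathsf p$ be the density of $\|\xi\|^2$. In polar coordinates one sees that $\nu_{B,w}$ is the law of $\xi$ given $\|\xi\|=1$, and that
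\[
\mathcal K(B,w)=\pi^{-1}\,\mathsf p(1)\,{\rm e}^{\eta^2/\tau-F^B(w,\eta)}.
\]
We use the identities
\[
F_\eta=2\eta\,\Tr\tilde P,\qquad F_{\eta\eta}=2\,\Tr\tilde P-4\eta^2\,\Tr\tilde P^2,\qquad
F_{w\bar w}=\eta^2\,\Tr P\tilde P,\qquad F_{w\eta}=2\eta\,\Tr\tilde P^2B_w^*.
\]
With eq.(\ref{stab}) they give
\[
\Tr\Gamma=1+O(N^{-1/2}),\qquad\Tr\Gamma^2=(1+o(1))\frac\tau{2\eta^2}\asymp\frac1{Nt},\qquad\|\Gamma\|=O\Big(\frac1{Nt}\Big).
\]
So $\|\xi\|^2$, a sum of independent exponential variables, obeys the central limit theorem, and its mean is within $o(1)$ standard deviations of $1$. Its density is log-concave. For log-concave densities, weak convergence to a Gaussian implies uniform convergence \cite{cs}. Thus $\mathsf p(1)=(1+o(1))\,\eta/\sqrt{\pi\tau}$, which is eq.(\ref{as1}).

Let $E$ be Hermitian, and suppose that $E'=\Gamma^{1/2}E\Gamma^{1/2}$ has $\|E'\|_{\rm HS}\le1/2$. Then
\[
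\int{\rm e}^{v^*Ev}\dd\nu_{B,w}=\det(1-E')^{-1}\,\mathsf p_E(1)/\mathsf p(1),
\]
where $\mathsf p_E$ corresponds to the covariance $(\Gamma^{-1}-E)^{-1}\ge2\Gamma/3$. A log-concave density is at most a constant divided by its standard deviation, so $\mathsf p_E(1)/\mathsf p(1)=O(1)$. The integral is therefore $O({\rm e}^{\Tr E\Gamma})$. Applying this to $\pm E$ and scaling, we get for every matrix $E$ and finite $q$
\begin{equation}
\|v^*Ev-\Tr E\Gamma\|_{L^q(\nu_{B,w})}\le C_q\|\Gamma^{1/2}E\Gamma^{1/2}\|_{\rm HS}\le C_q'\|E\|(Nt)^{-1/2}. \label{quad}
\end{equation}

By Jacobi's formula for complementary minors, the left side of eq.(\ref{as2}) is the determinant of the $2\times2$ matrix obtained by evaluating the four blocks of $\bG(w',\eta)$ on $v$. Replacing $w'$ by $w$ changes its entries by $O(N^{-1/2}t^{-2})=o(1)$. By eq.(\ref{quad}), the entries fluctuate by $O((Nt^3)^{-1/2})=o(1)$. The identities above now give, in every $L^q$,
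\[
\eta\,v^*Pv=\frac{t\varrho}\eta+o(1),\qquad\eta\,v^*\tilde Pv=\frac{1+o(1)}{2\eta},\qquad v^*B_w^*Pv=O(1).
\]
Since $t/\eta^2\to\infty$, eq.(\ref{as2}) follows.

\section{Derivation of eq.(\ref{as3})}

Let $\Delta={\rm diag}(w_j-z)$ and $\mathcal B=1_p\otimes B_z-\Delta\otimes1$. The duality formula for characteristic polynomials \cite{dual,mo} states that
\[
\mathcal D(B)=\E\det\begin{pmatrix}Q\otimes1&\mathcal B\\-\mathcal B^*&Q^*\otimes1\end{pmatrix},
\]
where $Q$ is a $p\times p$ matrix of independent circular Gaussians of variance $\tau$. Write $Q=TU$, with $T>0$ and $U$ an independent Haar unitary. Multiply the block matrix by ${\rm diag}(1,U)$ on the left and by ${\rm diag}(U^*,1)$ on the right. It becomes
\[
1_p\otimes\bM(z,\eta)+V,\qquad V=\sum_aV_a\otimes\partial_a\bM,\qquad V_\eta=T-\eta,\quad V_w=\Delta,\quad V_{\bar w}=U\Delta^*U^*.
\]

Put $T=\eta+\sqrt\tau\,\Theta$, and let $\eta_i$ be the eigenvalues of $T$. As $T^2$ is a complex Wishart matrix, $\Theta$ has density
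\begin{equation}
\frac{{\rm e}^{-\Tr T^2/\tau}}{\pi^{p(p-1)/2}\prod_{j<p}j!}\ \prod_{i,j=1}^p\frac{\eta_i+\eta_j}{\sqrt\tau} \label{wish}
\end{equation}
with respect to $\prod_i\dd\Theta_{ii}\prod_{i<j}\dd^2\Theta_{ij}$. Let $c_1>0$ be a small constant.

{\it (i) The region $\|T-\eta\|\le c_1t$.} With $F=F^B$ and its derivatives taken at $(z,\eta)$, the logarithm of the determinant is
\[
pF+\sum_aF_a\,\Tr V_a+\frac12\sum_{a,c}F_{ac}\,\Tr V_aV_c+O(Nt^{-2}\|V\|^3).
\]
The same expansion with $T=\eta$ and $U=1$ gives $\sum_jF(w_j,\eta)$. Let $Z={\rm diag}(\zeta_j)$. By eq.(\ref{stab}), the determinant times ${\rm e}^{-\Tr T^2/\tau}$ equals $\prod_j{\rm e}^{F(w_j,\eta)-\eta^2/\tau}$ times
\[
\exp\Big[-\Tr\Theta^2+\Tr ZUZ^*U^*-\Tr ZZ^*+o(1)(1+\|\Theta\|^2)+O\big(\|\Theta\|^2\|T-\eta\|/t\big)\Big].
\]
For small $c_1$ this is $O({\rm e}^{-\Tr\Theta^2/2})$, and for fixed $\Theta$ the errors tend to zero. By dominated convergence we may drop them and replace the product in eq.(\ref{wish}) by $(2\eta/\sqrt\tau)^{p^2}$. The remaining integrals are
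\[
\int{\rm e}^{-\Tr\Theta^2}\dd\Theta=\pi^{p/2}\Big(\frac\pi2\Big)^{p(p-1)/2},\qquad
\int{\rm e}^{\Tr ZUZ^*U^*}\dd U=\frac{\det[{\rm e}^{\zeta_i\bar\zeta_j}]\ \prod_{j<p}j!}{\prod_{i<j}|\zeta_i-\zeta_j|^2}.
\]
The second is the Harish-Chandra--Itzykson--Zuber formula \cite{iz}. This gives the right side of eq.(\ref{as3}).

{\it (ii) The region $\|T-\eta\|>c_1t$.} The function $\Psi(y)=F(z,y)-y^2/\tau$ is concave in $y^2$, with second derivative $-\Tr\tilde P(z,y)^2$ in that variable. For $y\le2\eta$ this is at most $-\Tr\tilde P(z,\eta)^2/16\le-c/(\tau\eta^2)$. Also $\Psi'(\eta)=O(\sqrt N)$. Using concavity for $y>2\eta$, we get for all $y>0$
\begin{equation}
\Psi(y)\le\Psi(\eta)+o(1)-c\,(y-\eta)^2/\tau. \label{conc}
\end{equation}

For $\Delta=0$, the block matrix has the singular values $(s^2+\eta_i^2)^{1/2}$, each twice, where $s$ runs over the singular values of $B_z$. Restoring $\Delta$ changes each by at most $\|\Delta\|=O(N^{-1/2})$. We use
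\[
(x+\|\Delta\|)^2\le(1+\epsilon)(x^2+\|\Delta\|^2/\epsilon),\qquad\epsilon=(Nt)^{-1/2}.
\]
With $y_i^2=\eta_i^2+\|\Delta\|^2/\epsilon$, the modulus of the determinant times ${\rm e}^{-\Tr T^2/\tau}$ is then at most $\exp[\sum_i\Psi(y_i)+O(\sqrt{N/t})]$. Further, $F(w_j,\eta)=F(z,\eta)+O(\sqrt{N/t})$, because $|F_w|\le\sqrt N\|\bG\|_{\rm HS}$.

Since $Nt^3\to\infty$, we have $|y_i-\eta_i|=o(t)$ and $\sqrt{N/t}=o(Nt)$. By eq.(\ref{conc}), the contribution of this region relative to the prefactor in eq.(\ref{as3}) is at most $N^{O(1)}{\rm e}^{-c'Nt}$, which tends to zero.

\end{document}
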